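# Beyond One Update: Target-Risk Guarantees for Orthogonal Target-Aware SAM over a Whole Federated Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated models are often trained on labels whose class proportions differ from those used for evaluation. `FalOTS` (Tran et al., 2026) responds by adding an orthogonal, class-reweighted direction to the perturbation of sharpness-aware minimization (SAM). Its known advantage in target risk covers one update and assumes a favorable alignment with the Hessian. We extend the comparison to every step of a training phase, with nonconvex losses, mini-batches and local updates. When training approaches a nondegenerate minimum, the alignment assumption can be removed. For nearly i.i.d. clients and large enough batches, the final model beats SAM by order $\rho$, compared with the earlier $\eta\rho$, where $\rho$ is the radius and $\eta$ the learning rate. We find the limiting constant and show that it is optimal among time-independent orthogonal corrections. We then give a correction that approaches the optimal gain for arbitrary client partitions and batch sizes, including cases where `FalOTS` provably loses to SAM.

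## 1 Introduction

Federated active learning alternates between acquiring labels and training a shared model. The labeled set may be imbalanced even when all clients look alike, so minimizing the training loss need not minimize the risk under the evaluation prior. `FalOTS` addresses this inside the SAM perturbation (Foret et al., 2021). It adds the part of a class-reweighted gradient that is orthogonal to the ordinary gradient, and leaves the descent loss unweighted.

Tran et al. (2026, Prop. 4 and Eq. 15) prove that one small `FalOTS` update gives lower target risk than one SAM update if $\langle\nabla L_{\rm tgt},\nabla^2L\,u\rangle>0$, where $u$ is the added direction. They also show that this condition can fail on a strongly convex quadratic. Their multi-round theorems concern the training gradient and hold for any perturbation of the same norm. This leaves open whether the correction improves the model that training returns.

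We answer this question for phases that approach a nondegenerate minimum. Each update multiplies the correction by a Hessian, while accumulation over a phase multiplies it by an inverse Hessian. For representative batches, the two factors cancel.

This paper makes four contributions.

1. We expand the target-risk difference at every step and at the end of a phase. The one-step expansion is a special case (Theorems 1 and 2).
2. We prove that `FalOTS` beats SAM and `FedAvg` without convexity or curvature alignment, with an asymptotically optimal constant (Theorem 4).
3. We modify the correction so that neither similar clients nor large batches are needed (Theorem 6).
4. We show that unmodified `FalOTS` does need restrictions on radius, batch size and heterogeneity (Sec. 5).

## 2 Revisiting the One-Step Comparison

### 2.1 Preliminaries

**Objectives.** Client $k$ has weight $q_k>0$, with $\sum_kq_k=1$, and a law $P_k$ on examples $z=(x,y)$, such as the uniform law on its labeled set. Set $P=\sum_kq_kP_k$, $L_k(\theta)=\mathbb E_{P_k}\ell(\theta;z)$ and $L=\sum_kq_kL_k$. The target risk is $L_{\rm tgt}$. There are finitely many classes, with weights $w(y)=\pi_{\rm tgt}(y)/\pi_{\rm emp}(y)$ on the support of $P$. We measure heterogeneity by $\chi_k^2=\mathbb E_P(dP_k/dP-1)^2$.

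**Batches.** A batch $\xi$ at client $k$ consists of $n$ independent draws from $P_k$. Let $g_\xi$, $G_\xi$ and $H_\xi$ be the batch averages of $\nabla\ell$, $w(y)\nabla\ell$ and $\nabla^2\ell$. The case $n=\infty$ means exact local expectations. We write $\mathbb E_k$ for expectation over a batch of client $k$, and $\mathbb E_\xi=\sum_kq_k\mathbb E_k$.

**Perturbations.** Let $\operatorname{dir}(v)=v/\|v\|$, with $\operatorname{dir}(0)=0$, and let $\Pi_v=I-\operatorname{dir}(v)\operatorname{dir}(v)^\top$. Define
$$\widehat g=\operatorname{dir}(g_\xi),\qquad u=\operatorname{dir}(\Pi_{g_\xi}G_\xi).$$
A *rule* is a measurable map $d(\theta;\xi)$ with $\|d\|\le2$. `FalOTS` uses $d=\widehat g+u$, SAM with radius $\alpha\rho$ uses $d=\alpha\widehat g$, and `FedAvg` uses $d=0$. A *neutral correction* is a rule $u'$ with $\|u'\|\le1$ and $u'\perp g_\xi$.

**Training.** All clients start at $\theta_0$ and take $N$ steps on independent batches:
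$$\theta_{k,m+1}=\theta_{k,m}-\eta\,g_{\xi_{k,m}}(\theta_{k,m}+\rho d_{k,m}),\qquad d_{k,m}=d(\theta_{k,m};\xi_{k,m}).\tag{1}$$
After every $J$ steps, each local model is replaced by $\theta_m=\sum_kq_k\theta_{k,m}$. A superscript identifies the rule. Runs being compared share their batches.

### 2.2 Limitations of the One-Step Guarantee

For one exact step from a common point, Tran et al. (2026) prove
$$L_{\rm tgt}(\theta^+_{\tt FalOTS})-L_{\rm tgt}(\theta^+_{\rm SAM})=-\eta\rho\,\langle\nabla L_{\rm tgt},\nabla^2L\,u\rangle+O(\eta\rho^2+\eta^2\rho).\tag{2}$$
This estimate cannot simply be summed, because the runs separate after the first step. Sec. 5 shows that a positive coefficient in Eq. 2 is neither necessary nor sufficient for a final gain of order $\rho$.

Table 1: Target-risk guarantees against SAM. The last two rows assume label shift, a nondegenerate limit and the nondegeneracy conditions on gradients stated in the theorems.

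| Result | Horizon | Main condition for a gain | Gain |
|---|---|---|---|
| Tran et al. (2026) | one step | curvature alignment | order $\eta\rho$ |
| Theorem 4 (`FalOTS`) | whole phase | similar clients, large batches | $(\gamma\pm\varepsilon)\rho$ with $\gamma>0$ |
| Theorem 6 (tracked correction) | whole phase | some neutral correction has a positive coefficient | $(A_{\rm opt}\pm\varepsilon)\rho$ |

## 3 Whole-Phase Analysis

All proofs are in the appendix.

### 3.1 Comparison at Every Step

**Assumption 1** (Smoothness). Each $\ell(\cdot;z)$ is $C^2$. On every compact set, $\nabla\ell$ and $\nabla^2\ell$ are bounded and $\nabla^2\ell$ is Lipschitz, uniformly in $z$. The loss $L$ is bounded below and $\nabla L_{\rm tgt}$ is locally Lipschitz.

The gradient flow $\dot\varphi=-\nabla L(\varphi)$, $\varphi(0)=\theta_0$, then exists for all time.

**Assumption 2** (Nondegenerate limit). The flow converges to a point $\theta_*$ with $H=\nabla^2L(\theta_*)\succ0$. We write $2\mu=\lambda_{\min}(H)$ and $r=\nabla L_{\rm tgt}(\theta_*)$.

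The point $\theta_*$ may be a local minimum, and the path may cross nonconvex regions. Define
$$\varphi_m=\varphi(\eta m),\qquad H_m=\nabla^2L(\varphi_m),\qquad \Phi_{m,l}=(I-\eta H_{m-1})\cdots(I-\eta H_l),\quad\Phi_{m,m}=I,$$
$$b_d(\theta)=\mathbb E_\xi[H_\xi(\theta)d(\theta;\xi)],\qquad A_m(d)=\eta\sum_{l<m}\langle\nabla L_{\rm tgt}(\varphi_m),\Phi_{m,l+1}b_d(\varphi_l)\rangle .$$
Normalization can make a rule discontinuous, so we use the modulus
$$\omega_d(\theta,t)=\sum_kq_k\sup_{\|\theta'-\theta\|\le t}\mathbb E_k\|d(\theta';\xi)-d(\theta;\xi)\|.$$

Fix $\delta\in(0,1/2]$. Put $\nu=\sqrt{\eta\log(N/\delta)}$ for finite $n$, and $\nu=0$ for $n=\infty$. The small parameters are
$$\tau=\eta J,\qquad s=\rho+\tau+\nu,\qquad s_m=s+e^{-\mu\eta m/2}.$$
Constants $c,C>0$ depend only on $\ell,P,L_{\rm tgt},\theta_0$ and, where it appears, $T$. They do not depend on $n,J,N,\eta,\rho,\delta$, the rule or the partition of $P$ among clients.

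**Theorem 1** (Comparison along the trajectory). *Let Assumption 1 hold. Either fix $T<\infty$, require $\eta N\le T$ and set $\mu=1$, or impose Assumption 2 and allow any $N$. Let $d,d'$ be rules and $\omega=\omega_d+\omega_{d'}$. If $s\le c$, then with probability at least $1-\delta$, for all $m\le N$,*
$$\big|L_{\rm tgt}(\theta^d_m)-L_{\rm tgt}(\theta^{d'}_m)+\rho A_m(d-d')\big|\le C\rho\Big(\min\{\eta m,1\}\,s+\nu+\eta\sum_{l=1}^{m-1}e^{-\mu\eta(m-l)}\omega(\varphi_l,Cs)\Big).$$

For `FalOTS` against SAM, $d-d'=u$. With one client and one exact step, the error is $O(\eta\rho(\rho+\eta))$ and $A_1(u)=\eta\langle\nabla L_{\rm tgt},\nabla^2L\,u\rangle(\theta_0)+O(\eta^2)$. This recovers Eq. 2.

### 3.2 The End-of-Phase Coefficient

Under Assumption 2, define
$$h_\xi=H_\xi(\theta_*)H^{-1}r,\qquad A_*(d)=\mathbb E_\xi\langle h_\xi,d(\theta_*;\xi)\rangle .$$

**Theorem 2** (End-of-phase comparison). *Under Assumptions 1 and 2, let $d,d',\omega$ be as in Theorem 1. If $s\le c$, then with probability at least $1-\delta$, for all $m\le N$,*
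$$\big|L_{\rm tgt}(\theta^d_m)-L_{\rm tgt}(\theta^{d'}_m)+\rho A_*(d-d')\big|\le C\rho\,\big(s_m+\omega(\theta_*,Cs_m)\big).$$

Call a rule *regular* if it is continuous at $\theta_*$ for almost every batch. Then $\omega_d(\theta_*,t)\to0$ as $t\to0$, by dominated convergence. For regular rules, a nonzero $A_*(d-d')$ therefore decides the comparison once $s_m$ is small. The whole error carries the factor $\rho$, so no relation between $\rho$ and $\eta$ is required.

**Proposition 3** (Optimal neutral correction). *Over neutral corrections,*
$$\max_{u'}A_*(u')=A_{\rm opt}:=\mathbb E_\xi\|\Pi_{g_\xi(\theta_*)}h_\xi\|,$$
*and the maximum is attained when $u'(\theta_*;\xi)=\operatorname{dir}(\Pi_{g_\xi(\theta_*)}h_\xi)$.*

### 3.3 Removing the Curvature Condition

**Assumption 3** (Label shift). $\mathbb E_P[w(y)\nabla\ell(\theta_*;z)]=r$.

This follows from the label-shift assumption of Tran et al. (2026, Prop. 1). The optimal correction projects $h_\xi$, whereas `FalOTS` projects $G_\xi$. Both vectors have mean $r$, whatever the Hessian is.

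Write $a=\nabla\ell(\theta_*;z)$ and $\Sigma=\mathbb E_P[aa^\top]$.

**Theorem 4** (Lower final target risk). *Let Assumptions 1–3 hold, with $r\ne0$ and $\operatorname{rank}\Sigma\ge2$. Then*
$$\gamma:=\mathbb E_{Z\sim\mathcal N(0,\Sigma)}\|\Pi_Zr\|>0.$$
*For every $\varepsilon>0$ there are $n_0$ and $c_\varepsilon>0$ with the following property. Suppose $n_0\le n<\infty$, $\alpha\in[0,2]$ and*
$$\max_k\chi_k+s_N\le c_\varepsilon/\sqrt n .\tag{3}$$
*Then $|A_{\rm opt}-\gamma|\le\varepsilon$ and, with probability at least $1-\delta$,*
$$\big|L_{\rm tgt}(\theta_N^{\widehat g+u})-L_{\rm tgt}(\theta_N^{\alpha\widehat g})+\gamma\rho\big|\le\varepsilon\rho .$$

The hypotheses on $r$ and $\Sigma$ say that $\theta_*$ is not stationary for the target and that the example gradients are not all collinear. For identical clients, Eq. 3 is met by fixing $\eta N$ large and taking $\rho$ and $\eta$ small.

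The choices $\alpha=0,1,\sqrt2$ give `FedAvg`, SAM and SAM with a matched perturbation norm. Combining $\alpha=0$ with Lemma 11 at radius zero also gives an absolute bound. With probability at least $1-2\delta$,
$$L_{\rm tgt}(\theta_N^{\widehat g+u})\le L_{\rm tgt}(\theta_*)-(\gamma-\varepsilon)\rho+C(\tau+\nu+e^{-\mu\eta N}).$$

The next bound is explicit and allows within-class acquisition bias. Let $\operatorname{sd}(X)^2=\mathbb E_P\|X-\mathbb E_PX\|^2$, and set
$$\beta=\|\mathbb E_P[wa]-r\|,\qquad V=\frac{\big(2\operatorname{sd}(wa)+\operatorname{sd}(\nabla^2\ell(\theta_*;z)H^{-1}r)\big)^2}{\|r\|^2},\qquad\kappa=\frac{(\mathbb E_P\|\Pi_ra\|^2)^2}{\mathbb E_P\|a\|^4}.$$

**Proposition 5** (Finite-batch criterion). *Let Assumptions 1 and 2 hold, with $r\ne0$ and $\Sigma\ne0$. For every partition and finite $n$,*
$$A_*(u)\ge\mathbb E_\xi\|\Pi_{g_\xi(\theta_*)}r\|-\|r\|\sqrt{V\big(1/n+\textstyle\sum_kq_k\chi_k^2\big)}-2\beta .$$
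*If $\max_k\chi_k^2\le1/n$, then $A_*(u)\ge\|r\|\big(\kappa/175-\sqrt{2V/n}\big)-2\beta$.*

In the latter case, when $\beta=0$, a batch size of order $V/\kappa^2$ makes the coefficient positive.

## 4 An Optimal Correction for Arbitrary Clients

### 4.1 Tracking the Optimal Direction

Proposition 3 suggests estimating $H^{-1}r$ during training. We borrow the auxiliary linear recursion of single-loop bilevel methods (Dagréou et al., 2022). Each client keeps a vector $\psi_{k,m}$, initialized at zero and averaged whenever the models are. For a fixed $\lambda>0$, it applies the update in Eq. 1 with
$$v=\Pi_{g_\xi}H_\xi\psi_{k,m},\qquad d_{k,m}=\widehat g+\frac{v}{\max\{\|v\|,\lambda\}},\qquad\psi_{k,m+1}=\psi_{k,m}-\eta(H_\xi\psi_{k,m}-G_\xi).\tag{4}$$
Here $\xi=\xi_{k,m}$, and all derivatives are taken at $\theta_{k,m}$. The correction remains orthogonal and the descent loss remains unweighted. The added cost is one Hessian-vector product per step and one communicated vector per round.

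**Theorem 6** (Optimal gain for any partition and batch size). *Let Assumptions 1–3 hold. Fix $\lambda>0$, any partition and any $1\le n\le\infty$ such that $g_\xi(\theta_*)\ne0$ almost surely. With $v_*=\Pi_{g_\xi(\theta_*)}h_\xi$, set*
$$A^\lambda=\mathbb E_\xi\frac{\|v_*\|^2}{\max\{\|v_*\|,\lambda\}}.$$
*Then $A_{\rm opt}-\lambda/4\le A^\lambda\le A_{\rm opt}$, and $A^\lambda>0$ whenever $A_{\rm opt}>0$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, if $s_N\le c_\varepsilon$, then with probability at least $1-\delta$ the output of Eq. 4 satisfies*
$$\big|L_{\rm tgt}(\theta_N^{\rm track})-L_{\rm tgt}(\theta_N^{\widehat g})+A^\lambda\rho\big|\le\varepsilon\rho .$$

The leading gain is thus positive unless $h_\xi$ is parallel to $g_\xi(\theta_*)$ for almost every batch. In that case every neutral correction has coefficient zero.

### 4.2 A Closed Form for Softmax Models

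Consider cross-entropy with softmax probabilities $p_y(x;\theta)$. Fix the last logit at zero, and suppose every other logit has its own additive bias. Let $\widetilde g_\xi$ be the batch average of $-\nabla_\theta\sum_yw(y)p_y(x;\theta)$.

**Proposition 7** (No tracking under correct specification). *Under Assumptions 1–3, suppose $P(y\mid x)=p_y(x;\theta_*)$. Then $h_\xi=\widetilde g_\xi(\theta_*)$. Hence the correction $\operatorname{dir}(\Pi_{g_\xi}\widetilde g_\xi)$ attains $A_{\rm opt}$ for every partition and batch size.*

This correction uses the same number of gradient evaluations as `FalOTS`.

## 5 Role of the Hypotheses

**Impact of curvature alignment.** The counterexample of Tran et al. (2026, Appx. E) uses $H=\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ and $r=(-3,1)$. We embed it in a federated problem. Take two equally weighted clients, exact gradients, the loss $\frac12\theta^\top H\theta+\langle x,\theta\rangle$ and a uniform target on two classes. Client $k$ has class proportions $(3/4,1/4)$ and class features solving
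$$\tfrac34x_{k,1}+\tfrac14x_{k,2}=((-1)^k,0),\qquad\tfrac12(x_{k,1}+x_{k,2})=r.$$
At $\theta_0=\theta_*=0$, both clients have $u=(0,1)$, and both rules are regular. The one-step coefficient is $\langle r,Hu\rangle=-1$, but $A_*(u)=\langle r,u\rangle=1$. So `FalOTS` is worse than SAM after one small step and better at the end.

**Impact of the radius.** The gain cannot exceed the scale of the batch gradients at $\theta_*$, up to step-size terms.

**Proposition 8** (Saturation). *Under Assumptions 1 and 2, let $u'$ be a neutral correction, possibly zero, and put $\Gamma=\mathbb E_\xi\|g_\xi(\theta_*)\|+\tau+\sqrt\eta+\nu$. If $s\le c$ and $\eta N\ge C/\Gamma$, then $\|\theta_N^{\widehat g+u'}-\theta_*\|\le C\Gamma$ with probability at least $1-\delta/2$.*

The target risks of `FalOTS` and SAM then differ by $O(\Gamma)$, which does not involve $\rho$. For the clients of Theorem 4, the first term of $\Gamma$ is $O(n^{-1/2})$ by Eq. 9 below. The range $\rho=O(n^{-1/2})$ in that theorem therefore has the correct order.

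With one client and exact gradients, the gain vanishes as $\eta\to0$ at fixed $\rho$. This happens even if $\nabla^2L=I$ and $G_\xi=\nabla L_{\rm tgt}$, where the one-step coefficient is positive whenever $u\ne0$.

**Impact of heterogeneity and batch size.** Neither restriction can be dropped from Theorem 4.

**Proposition 9** (Sign reversal). *For every finite $n\ge2$, there are quadratic problems of each kind below, satisfying Assumptions 1–3 with $r\neq0$ and $\operatorname{rank}\Sigma=2$:*

1. *two clients that differ only in their class priors;*
2. *one client, with $V=\Theta(n)$ and $\kappa$ bounded below by an absolute constant.*

*On each, once $s_N$ is small enough, the final target risk of `FalOTS` exceeds that of SAM by at least a fixed positive multiple of $\rho$, with probability at least $1-\delta$.*

Part 2 shows that the linear dependence of the batch threshold on $V$ is optimal. In part 1, the tracked correction beats SAM.

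## 6 Related Work

**Class-aware SAM.** The closest work is Tran et al. (2026), to whom the algorithm and Eq. 2 are due. To our knowledge, Eq. 2 is the only earlier comparison of its target risk with SAM's after descent. `ImbSAM` (Zhou et al., 2023) and `Focal-SAM` (Li et al., 2025) treat classes differently within SAM. Deng and Pang (2026) compare PAC-Bayes upper bounds for class-aware sampling, whereas we compare the attained risks. Luo et al. (2024) also add an orthogonal perturbation, aimed at the top Hessian eigenvector.

**Dynamics and sensitivity.** Tracking gradient flow is a standard tool of stochastic approximation, and Wen et al. (2023) use flow approximations for SAM. Si and Yun (2023) prove that an error floor of order $\rho^2$ is unavoidable for stochastic SAM in general, while deterministic SAM converges on strongly convex losses. Proposition 8 is a local counterpart for orthogonal corrections, proved by a drift argument in the style of Hajek (1982). Mangold et al. (2024) expand the bias of `FedAvg` in the step size. The vector $H^{-1}r$ is familiar from influence functions (Koh and Liang, 2017), which Ren et al. (2025) adapt to data attribution for SAM. Proposition 7 rests on an infinitesimal form of logit adjustment (Menon et al., 2021).

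## 7 Conclusion

Near a nondegenerate minimum, the target-risk effect of a perturbation is governed by $A_*$, whose sign can differ from that of the one-step coefficient. This yields a guarantee for the final `FalOTS` model without curvature alignment, and identifies the best orthogonal correction for heterogeneous clients. Degenerate minima and comparisons across acquisition phases remain open.

## References

- Dagréou, Ablin, Vaiter and Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. *NeurIPS*, 2022.
- Deng and Pang. From perturbation correction to geometry-aware sampling. arXiv:2607.21999, 2026.
- Foret, Kleiner, Mobahi and Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.
- Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.
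- Koh and Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.
- Li et al. Focal-SAM: Focal sharpness-aware minimization for long-tailed classification. *ICML*, 2025.
- Luo et al. Explicit eigenvalue regularization improves sharpness-aware minimization. *NeurIPS*, 2024.
- Mangold, Durmus, Dieuleveut, Samsonov and Moulines. Refined analysis of federated averaging and federated Richardson-Romberg. arXiv:2412.01389, 2024.
- Menon et al. Long-tail learning via logit adjustment. *ICLR*, 2021.
- Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- Ren et al. Attributing data for sharpness-aware minimization. arXiv:2507.04059, 2025.
- Si and Yun. Practical sharpness-aware minimization cannot converge all the way to optima. *NeurIPS*, 2023.
- Tran et al. FalOTS: Orthogonal target-aware SAM for federated active learning under global class imbalance. arXiv:2612.12503, 2026.
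- Wen, Ma and Li. How does sharpness-aware minimization minimize sharpness? *ICLR*, 2023.
- Zhou, Qu, Xu and Shen. ImbSAM: A closer look at sharpness-aware minimization in class-imbalanced recognition. *ICCV*, 2023.

# Appendix

Appx. A develops the tracking estimates, Appx. B proves the main results, and Appx. C states their limits.

## A Within-Phase Tracking Analysis

**Proof strategy.** We first keep every run near the gradient flow. The difference of two runs, divided by $\rho$, then obeys a linear recursion with bounded forcing. Estimating that recursion directly keeps the factor $\rho$ in every error term.

### A.1 Constants and Concentration

Take a closed ball containing the unit neighborhood of the flow path. On this ball, let $B\ge1$ bound $\nabla\ell$, $\nabla^2\ell$, $\nabla L_{\rm tgt}$ and their Lipschitz constants. Take $c$ small enough that $\eta B\le1$ and $\rho\le1/4$.

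For a finite horizon, set $T_0=T$. Under Assumption 2, choose $T_0$ so that from time $T_0$ the flow stays in a ball about $\theta_*$, of radius at most one, on which $\nabla^2L\succeq\mu I$. Differentiating the squared distance gives
$$\|\varphi(t)-\theta_*\|\le Ce^{-\mu t}.\tag{5}$$
In both cases $\|I-\eta H_l\|\le1+\eta B$ for all $l<N$, and $\|I-\eta H_l\|\le1-\eta\mu$ when $\eta l\ge T_0$. With $t_m=\min\{\eta m,1\}$, it follows that
$$\|\Phi_{m,l}\|\le Ce^{-\mu\eta(m-l)},\qquad\eta\sum_{l<m}\|\Phi_{m,l+1}\|\le Ct_m,\qquad\eta^2\sum_{l<m}\|\Phi_{m,l+1}\|^2\le C\eta.\tag{6}$$
The constants in Theorems 1 and 2 depend only on $B,\mu,T_0$.

Let $\mathcal F_m$ be generated by the batches before step $m$. A quantity indexed by $(k,m)$ is *admissible* if it is a measurable function of that history and $\xi_{k,m}$.

We use Theorem 3.5 of Pinelis (1994): Euclidean martingale differences with $\|Y_i\|\le b_i$ satisfy
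$$\Pr\Big(\Big\|\sum_iY_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_ib_i^2}\Big).\tag{7}$$

**Lemma 10** (Accumulated noise). *Suppose $Y_l$ is $\mathcal F_{l+1}$-measurable, $\mathbb E[Y_l\mid\mathcal F_l]=0$ and $\|Y_l\|\le b$. With probability at least $1-\delta/10$, we have $\|\eta\sum_{l<m}\Phi_{m,l+1}Y_l\|\le Cb\nu$ for all $m\le N$.*

*Proof.* The matrices are deterministic. Apply Eqs. 7 and 6 for each $m$ and take a union bound. If $n=\infty$, the filtration is trivial and $Y_l=0$. □

### A.2 Localization

**Lemma 11** (Distance to the flow). *Let $\rho\ge0$, and let $d_{k,m}$ be admissible with norm at most $2$. If $s\le c$, then with probability at least $1-\delta/10$, for all $k$ and $m\le N$,*
$$\|\theta_{k,m}-\varphi_m\|\le Cs,\qquad\|\theta_{k,m}-\theta_m\|\le2B\tau .$$

*Proof.* Let $I_l$ indicate that $\|\theta_{k,j}-\varphi_j\|\le1/2$ for all $k$ and $j\le l$. Work on the event of Lemma 10 for
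$$Y_l=I_l\sum_kq_k\big(g_{\xi_{k,l}}(\theta_{k,l})-\nabla L_k(\theta_{k,l})\big),\qquad\|Y_l\|\le2B.$$
Put $\Delta_l=\theta_l-\varphi_l$, and suppose $I_{m-1}=1$. Every local step so far has length at most $\eta B$, so $\|\theta_{k,l}-\theta_l\|\le2B\tau$ for $l\le m$.

We have $\varphi_{l+1}=\varphi_l-\eta\nabla L(\varphi_l)+O(\eta^2)$ and $\eta\le\tau$. Taylor's theorem therefore gives, for $l<m$,
$$\Delta_{l+1}=(I-\eta H_l)\Delta_l-\eta Y_l+\eta\,O(\rho+\tau+\|\Delta_l\|^2).$$
Unrolling from $\Delta_0=0$ and using Eq. 6 yields $\|\Delta_m\|\le C_1(s+\max_{l<m}\|\Delta_l\|^2)$.

Choose $c$ so that $4C_1^2s\le1$ and $2C_1s+2B\tau\le1/2$. If $\|\Delta_l\|\le2C_1s$ for all $l<m$, the same bound holds at $m$, and $I_m=1$. Induction finishes the proof. □

### A.3 Linear Recursions with Local Steps

**Lemma 12** (Linear tracking). *Let $M_{k,m}$ and $f_{k,m}$ be admissible, with $\|M_{k,m}-H_{\xi_{k,m}}(\varphi_m)\|\le C's$ and $\|f_{k,m}\|\le C'$. Let*
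$$X_{k,0}=0,\qquad X_{k,m+1}=X_{k,m}-\eta(M_{k,m}X_{k,m}-f_{k,m}),$$
*with averaging after every $J$ steps. Put $X_m=\sum_kq_kX_{k,m}$ and $\bar f_l=\sum_kq_k\mathbb E[f_{k,l}\mid\mathcal F_l]$. If $s\le c$, then with probability at least $1-\delta/10$, for all $k$ and $m\le N$,*
$$\|X_{k,m}-X_m\|\le C\tau,\qquad\Big\|X_m-\eta\sum_{l<m}\Phi_{m,l+1}\bar f_l\Big\|\le C(t_ms+\nu).$$
*Here $c$ and $C$ also depend on $C'$.*

*Proof.* By Eq. 6, $\|\eta\sum_{l<m}\Phi_{m,l+1}\bar f_l\|\le C_2$. Set $Q=C_2+1$, and let $I_l$ indicate that $\|X_j\|\le Q$ for all $j\le l$. Work on the event of Lemma 10 for the bounded martingale differences
$$Y_l=I_l\Big(\sum_kq_kf_{k,l}-\bar f_l-\Big(\sum_kq_kH_{\xi_{k,l}}(\varphi_l)-H_l\Big)X_l\Big).$$

Suppose $I_{m-1}=1$. For small $c$ we have $\|M_{k,l}\|\le2B$. Every round begun before step $m$ starts with norm at most $Q$, so the local vectors up to step $m$ have norm at most $e^{2B\tau}(Q+C'\tau)\le2Q$. Each local step then has length $O(\eta)$, which gives $\|X_{k,l}-X_l\|\le C\tau$ for $l\le m$.

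Averaging the recursion gives, for $l<m$,
$$X_{l+1}=(I-\eta H_l)X_l+\eta\bar f_l+\eta Y_l+\eta\,O(s).$$
Unrolling proves the second bound at $m$. For small $c$ that bound is at most one, so $\|X_m\|\le Q$ and $I_m=1$. Induction completes the proof. □

In our applications, the hypotheses at step $m$ hold for every batch provided the runs involved satisfy the bounds of Lemma 11 at that step. This event is $\mathcal F_m$-measurable. Off it, we replace $M_{k,m}$ by $H_{\xi_{k,m}}(\varphi_m)$ and $f_{k,m}$ by zero. The replacement changes nothing on the event of Lemma 11.

**Lemma 13** (The inverse Hessian). *Under Assumption 2, suppose $\|\bar f_l\|,\|f\|\le C'$, and $\|\bar f_l-f\|\le\varepsilon$ for $m/2\le l<m$. Then*
$$\Big\|\eta\sum_{l<m}\Phi_{m,l+1}\bar f_l-H^{-1}f\Big\|\le C(\varepsilon+e^{-\mu\eta m/2}).$$

*Proof.* The identity $\eta\Phi_{m,l+1}H_l=\Phi_{m,l+1}-\Phi_{m,l}$ telescopes. The vector to be bounded therefore equals
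$$\eta\sum_{l<m}\Phi_{m,l+1}(\bar f_l-H_lH^{-1}f)-\Phi_{m,0}H^{-1}f.$$
By Eq. 6, the last term and the terms with $l<m/2$ contribute $O(e^{-\mu\eta m/2})$. For $l\ge m/2$, Eq. 5 bounds the bracket by $\varepsilon+Ce^{-\mu\eta m/2}$. Sum these terms using Eq. 6. □

## B Complete Proofs of the Main Results

### B.1 Proof of Theorem 1

We compare each rule with `FedAvg`. Put $X_{k,m}=(\theta^0_{k,m}-\theta^d_{k,m})/\rho$. Let $M_{k,m}$ be the mean of $H_{\xi_{k,m}}$ on the segment from $\theta^0_{k,m}$ to $\theta^d_{k,m}+\rho d_{k,m}$. Subtracting the updates gives the exact recursion
$$X_{k,m+1}=X_{k,m}-\eta(M_{k,m}X_{k,m}-M_{k,m}d_{k,m}).$$
Lemma 11, applied to both runs, supplies the hypotheses of Lemma 12 with $f_{k,m}=M_{k,m}d_{k,m}$. Since the new batch is independent of the history,
$$\bar f_l=\sum_kq_k\mathbb E_k\big[H_\xi(\varphi_l)\,d(\theta^d_{k,l};\xi)\big]+O(s).\tag{8}$$
Thus $\bar f_l=b_d(\varphi_l)+O(s+\omega_d(\varphi_l,Cs))$. The modulus is absent at $l=0$, because $\theta^d_{k,0}=\varphi_0$.

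Lemma 12 and Eq. 6 also give $\|X_m\|\le C(t_m+\nu)$. Both averaged models lie within $Cs$ of $\varphi_m$, so
$$L_{\rm tgt}(\theta^d_m)-L_{\rm tgt}(\theta^0_m)=-\rho\langle\nabla L_{\rm tgt}(\varphi_m),X_m\rangle+O\big(\rho s(t_m+\nu)\big).$$
Substitute the expansion of $X_m$ from Lemma 12, and bound the errors in $\bar f_l$ using Eq. 6. This proves the theorem for $d'=0$. Repeat for $d'$ and subtract. We used Lemma 11 three times and Lemma 12 twice, so the failure probability is at most $\delta/2$. □

### B.2 Proof of Theorem 2

Work on the same event. For $m/2\le l\le m$, Eq. 5 and Lemma 11 place $\varphi_l$ and all local models within $Cs_m$ of $\theta_*$. Eq. 8 then gives $\bar f_l=b_d(\theta_*)+O(s_m+\omega_d(\theta_*,Cs_m))$ for $m/2\le l<m$. By Lemmas 12 and 13,
$$X_m=H^{-1}b_d(\theta_*)+O\big(s_m+\omega_d(\theta_*,Cs_m)\big).$$
The risk difference from `FedAvg` is $-\rho\langle r,X_m\rangle+O(\rho s_m)$. Symmetry of the Hessians gives $\langle r,H^{-1}b_d(\theta_*)\rangle=A_*(d)$. Subtract the corresponding estimate for $d'$. □

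### B.3 Proof of Proposition 3

At $\theta_*$, neutrality gives $\langle h_\xi,u'\rangle=\langle\Pi_{g_\xi}h_\xi,u'\rangle\le\|\Pi_{g_\xi}h_\xi\|$. The stated choice gives equality for every batch. □

### B.4 Proof of Theorem 4

A Gaussian with covariance of rank at least two gives zero mass to every line. Hence $Z$ and $r$ are almost surely linearly independent, and $\gamma>0$.

Let $C$ be the constant of Theorem 2. We claim that, as $n\to\infty$ and $t\to0$ jointly, uniformly over partitions with $\max_k\chi_k\le t/\sqrt n$,
$$A_*(u)\to\gamma,\qquad A_{\rm opt}\to\gamma,\qquad A_*(\widehat g)\to0,\qquad(\omega_{\widehat g}+\omega_u)(\theta_*,Ct/\sqrt n)\to0.$$

*Reduction to identical clients.* For any function $F$ of a batch with $|F|\le b$, Cauchy–Schwarz gives
$$|\mathbb E_{P_k^n}F-\mathbb E_{P^n}F|\le b\sqrt{(1+\chi_k^2)^n-1}\le b\sqrt{e^{t^2}-1}.$$
All integrands in the claim are bounded independently of $n$. It therefore suffices to draw batches from $P^n$.

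*Passing to the limit.* Take any sequences $n\to\infty$, $t\to0$ and points $\theta'$ with $\|\theta'-\theta_*\|\le Ct/\sqrt n$. We have $\mathbb E_Pa=\nabla L(\theta_*)=0$. Also $\sqrt n\|g_\xi(\theta')-g_\xi(\theta_*)\|\le BCt$, and $G_\xi(\theta')-G_\xi(\theta_*)\to0$. The central limit theorem and the law of large numbers give
$$\big(\sqrt n\,g_\xi(\theta_*),\,G_\xi(\theta_*),\,\sqrt n\,g_\xi(\theta'),\,G_\xi(\theta'),\,h_\xi\big)\Rightarrow(Z,r,Z,r,r).$$
The maps $\operatorname{dir}(g)$, $\Pi_g$ and $\operatorname{dir}(\Pi_gG)$ are invariant under positive scaling of $g$, and are almost surely continuous at $(g,G)=(Z,r)$. By the continuous mapping theorem and boundedness,
$$A_*(u)\to\mathbb E\langle r,\operatorname{dir}(\Pi_Zr)\rangle=\gamma,\qquad A_{\rm opt}\to\gamma,\qquad A_*(\widehat g)\to\langle r,\mathbb E\operatorname{dir}(Z)\rangle=0.$$
The same argument gives $\mathbb E\|d(\theta';\xi)-d(\theta_*;\xi)\|\to0$ for $d=\widehat g$ and $d=u$. Since the sequences were arbitrary, the claim follows.

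Finally, apply Theorem 2 with $d=\widehat g+u$ and $d'=\alpha\widehat g$. Its coefficient is $A_*(u)+(1-\alpha)A_*(\widehat g)$, and $\omega\le3\omega_{\widehat g}+\omega_u$. Taking $n_0$ large and $c_\varepsilon=t$ small proves the theorem. □

### B.5 Proof of Proposition 5

All derivatives are taken at $\theta_*$. Since $\langle G_\xi,u\rangle=\|\Pi_{g_\xi}G_\xi\|$ and $\|u\|\le1$,
$$\langle h_\xi,u\rangle\ge\|\Pi_{g_\xi}r\|-2\|G_\xi-r\|-\|h_\xi-r\|.$$
For a per-example vector $X$, Cauchy–Schwarz gives $\|\mathbb E_{P_k}X-\mathbb E_PX\|\le\chi_k\operatorname{sd}(X)$. The average within-client variance is at most $\operatorname{sd}(X)^2$. Hence the batch mean $X_\xi$ satisfies
$$\mathbb E_\xi\|X_\xi-\mathbb E_PX\|^2\le\operatorname{sd}(X)^2\Big(\frac1n+\sum_kq_k\chi_k^2\Big).\tag{9}$$
Apply this to $G_\xi$, whose mean is within $\beta$ of $r$, and to $h_\xi$, whose mean is $r$. This proves the first bound.

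For the second, let $S=\|\Pi_{g_\xi}r\|/\|r\|\in[0,1]$. Then $\|\Pi_rg_\xi\|=S\|g_\xi\|$. Cauchy–Schwarz and $S^4\le S$ give
$$\mathbb E_\xi S\ge\frac{(\mathbb E_\xi\|\Pi_rg_\xi\|^2)^2}{\mathbb E_\xi\|g_\xi\|^4}.$$
The bias-variance decomposition at each client gives $\mathbb E_\xi\|\Pi_rg_\xi\|^2\ge\mathbb E_P\|\Pi_ra\|^2/n$.

To bound the denominator, put $\sigma_4=(\mathbb E_P\|a\|^4)^{1/4}$ and $a_k=\mathbb E_{P_k}a$. Then $\|a_k\|\le\sigma_4/\sqrt n$, and $a-a_k$ has $L^4$ norm at most $2\sigma_4$ under the joint law of client and example. Centered i.i.d. vectors satisfy
$$\mathbb E\Big\|\sum_{i\le n}Y_i\Big\|^4=n\mathbb E\|Y_1\|^4+n(n-1)\big[(\mathbb E\|Y_1\|^2)^2+2\mathbb E\langle Y_1,Y_2\rangle^2\big]\le3n^2\mathbb E\|Y_1\|^4.$$
Applying this at each client and using Minkowski's inequality yields
$$\mathbb E_\xi\|g_\xi\|^4\le(1+2\cdot3^{1/4})^4\sigma_4^4/n^2\le175\,\sigma_4^4/n^2.$$
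Thus $\mathbb E_\xi S\ge\kappa/175$. □

### B.6 Proof of Theorem 6

The claims about $A^\lambda$ follow from $0\le t-t^2/\max\{t,\lambda\}\le\lambda/4$ for $t\ge0$, and from the positivity of $t^2/\max\{t,\lambda\}$ for $t>0$.

The directions in Eq. 4 are admissible and have norm at most $\sqrt2$, so Lemma 11 applies. Use Lemma 12 for $\psi$, with $M_{k,m}=H_\xi(\theta_{k,m})$ and $f_{k,m}=G_\xi(\theta_{k,m})$. Constants now also depend on $\max_yw(y)$. Assumption 3 gives $\bar f_l=r+O(s+e^{-\mu\eta l})$, and Lemma 13 yields
$$\|\psi_{k,m}-H^{-1}r\|\le Cs_m\qquad(m\le N).$$
If $l\ge N/2$ and $s_N\le1$, then $s_l\le2\sqrt{s_N}$. So $(\theta_{k,l},\psi_{k,l})$ lies within $C\sqrt{s_N}$ of $(\theta_*,H^{-1}r)$.

The direction in Eq. 4 is continuous in $(\theta,\psi)$ at that point whenever $g_\xi(\theta_*)\ne0$. By dominated convergence, the mean forcing in the difference recursion of Appx. B.1 equals
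$$b_{\widehat g}(\theta_*)+\mathbb E_\xi\frac{H_\xi(\theta_*)v_*}{\max\{\|v_*\|,\lambda\}}+o(1),$$
uniformly for $N/2\le l<N$, as $s_N\to0$. As in Appx. B.2, the risk difference from `FedAvg` is $-\rho(A_*(\widehat g)+A^\lambda+o(1))$.

SAM is regular here, so its difference from `FedAvg` is $-\rho(A_*(\widehat g)+o(1))$. Subtracting proves the result. We used six events, each failing with probability at most $\delta/10$. □

### B.7 Proof of Proposition 7

Let $e_w$ be the parameter direction that adds $w(y)-w(y_{\rm last})$ to the bias of class $y$. The derivative of $-\log p_y$ along $e_w$ is $\sum_{y'}w(y')p_{y'}-w(y)$. Taking its gradient and averaging gives $H_\xi e_w=-\widetilde g_\xi$.

At $\theta_*$, Assumption 3 and correct specification give
$$r=-\mathbb E_x\sum_yw(y)p_y\nabla\log p_y=-\mathbb E_x\nabla\sum_yw(y)p_y=-He_w.$$
Thus $h_\xi=-H_\xi(\theta_*)e_w=\widetilde g_\xi(\theta_*)$. Apply Proposition 3. □

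### B.8 Proof of Proposition 8

Put $\Delta_l=\theta_l-\theta_*$, and write $\Delta_{l+1}=\Delta_l-\eta D_l$. Fix a small constant $c_1$ and require $\rho\le c_1$. Let $I_l$ indicate that, at step $l$, all clients are within $c_1$ of $\theta_*$ and within $2B\tau$ of $\theta_l$.

Since $\Gamma\le B+3$, the hypothesis makes $\eta N$ large. On the event of Lemma 11, we therefore have $I_l=1$ for $N/2\le l\le N$.

*Drift.* Suppose $I_l=1$, and set $e=\tau+c_1\|\Delta_l\|$. Taylor's theorem gives
$$g_\xi(\theta_{k,l}+\rho d)=g_\xi(\theta_{k,l})+\rho H_\xi(\theta_*)d+O(\rho c_1),$$
$$H_\xi(\theta_*)\Delta_l=g_\xi(\theta_{k,l})-g_\xi(\theta_*)+O(e),\qquad\sum_kq_k\nabla L_k(\theta_{k,l})=H\Delta_l+O(e).$$
Orthogonality gives $\langle g_\xi(\theta_{k,l}),d\rangle=\|g_\xi(\theta_{k,l})\|$. By Jensen's inequality, the mean of this norm over clients and batches is at least $2\mu\|\Delta_l\|-Ce$. Consequently,
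$$\mathbb E[\langle\Delta_l,D_l\rangle\mid\mathcal F_l]\ge2\mu\|\Delta_l\|^2-Ce\|\Delta_l\|+\rho\big(2\mu\|\Delta_l\|-2\mathbb E_\xi\|g_\xi(\theta_*)\|-Ce\big).$$
For $c_1$ small and a large constant $Q$, this is at least $\mu\|\Delta_l\|^2$ whenever $\|\Delta_l\|\ge Q\Gamma$.

Let $W_l=\|\Delta_{l+1}\|-\|\Delta_l\|$, so that $|W_l|\le\eta B$. When $\|\Delta_l\|\ge Q\Gamma$, concavity of the square root gives
$$\mathbb E[W_l\mid\mathcal F_l]\le-\eta\mu\|\Delta_l\|+\frac{\eta^2B^2}{2\|\Delta_l\|}\le-\tfrac12\eta\mu Q\Gamma,$$
where we used $\Gamma^2\ge\eta$ and took $Q^2\ge B^2/\mu$.

*Excursions.* Apply Eq. 7 to $I_l(W_l-\mathbb E[W_l\mid\mathcal F_l])$, with a union bound over at most $N^2$ intervals. With probability at least $1-\delta/10$, its sum over any interval of $j$ steps is at most $C\nu\sqrt{\eta j}$.

Consider an interval in the second half of the run in which every step starts with $\|\Delta_l\|\ge Q\Gamma$. Since $\nu\le\Gamma$, the total change in distance is at most
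$$-\tfrac12\eta j\mu Q\Gamma+C\nu\sqrt{\eta j}\le-\tfrac14\eta j\mu Q\Gamma+C\Gamma.$$
If the entire second half is such an interval, then $\eta N\ge C/\Gamma$ cancels its initial distance, which is at most $c_1$. This gives $\|\Delta_N\|\le C\Gamma$. Otherwise, start just after the last $l<N$ with $\|\Delta_l\|<Q\Gamma$. Then $\|\Delta_N\|\le Q\Gamma+\eta B+C\Gamma=O(\Gamma)$. □

### B.9 Proof of Proposition 9

Take $\ell(\theta;z)=\frac12\|\theta+x\|^2$ on $\mathbb R^2$. For $0<p\le1/7$, let three classes have prior $\big(\frac{1-p}3,\frac{2(1-p)}3,p\big)$ and features
$$(1,0),\qquad(-b,U),\qquad(-2,0),$$
where $b=\frac12-\frac{3p}{1-p}\in[0,\frac12)$ and $U$ is uniform on $[-1,1]$. The target has a uniform prior and the same class-conditionals. Since $\mathbb E_Px=0$, we may take $\theta_0=\theta_*=0$. With $e_1=(1,0)$, we have $H_\xi=I$ and $h_\xi=r=-\frac{1+b}3e_1$.

A single-class batch has $u\equiv0$ and, almost surely, $g_\xi(0)\ne0$. Now consider a batch without class 3 whose class counts satisfy $n_1,n_2\ge1$. At $\theta=0$,
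$$G_\xi-w(2)g_\xi=(w(1)-w(2))\frac{n_1}n\,e_1,\qquad w(1)>w(2).$$
The second coordinate of $g_\xi$ is almost surely nonzero. On these batches, both rules are therefore continuous at zero, and
$$\langle r,u\rangle=-\|r\|\,\|\Pi_{g_\xi}e_1\|<0.\tag{10}$$

*Part 1.* Set $p=1/7$. Give class 3 to one client and the other two classes to a second client. Both rules are regular, and Eq. 10 gives $A_*(u)<0$ for every $n\ge2$. Apply Theorem 2. Here $g_\xi(0)\ne0$ almost surely and $A_{\rm opt}=\mathbb E_\xi\|\Pi_{g_\xi}r\|>0$, so Theorem 6 gives a positive gain for the tracked correction.

*Part 2.* Use one client and $p=c_1/n$, with $c_1\le1/7$. A batch contains class 3 with probability at most $c_1$. Conditional on its absence, $n_1\sim\operatorname{Bin}(n,1/3)$ and $ng_\xi(0)=(n_1-bn_2,S)$, where $S$ is a sum of $n_2$ independent copies of $U$. Since $(\frac12-b)n\le1$,
$$-\frac{\langle r,u\rangle}{\|r\|}\ge\mathbf 1\{n_1\ge1\}\,\frac{|S|}{|S|+|n_1-n_2/2|+1}.$$
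The conditional mean of the right side does not depend on $p$. It is positive for each $n\ge2$, and the central limit theorem gives it a positive limit. It is thus at least an absolute constant $c_0>0$, so
$$A_*(u)\le-\|r\|\big((1-c_1)c_0-c_1\big).$$

Up to a null set, discontinuities occur only on batches containing class 3. Hence $\limsup_{t\to0}\omega(0,t)\le8c_1$. In this family $\|r\|\ge1/3$, and $B,\mu,T_0$ can be taken absolute, so the constants of Theorem 2 are absolute. A sufficiently small absolute $c_1$ gives the reversal.

Finally, $\operatorname{sd}(wa)^2=\Theta(1/p)$ and the Hessians are constant, so $V=\Theta(n)$. Also $\mathbb E_P\|\Pi_ra\|^2\ge4/21$ and $\|a\|\le2$, which bounds $\kappa$ below. □

## C Limitations and Discussion

**Scope.** The end-of-phase results need a nondegenerate limit, which Eq. 2 and the finite-horizon form of Theorem 1 do not. This excludes manifolds of minimizers. The expansions concern small radii and learning rates, and their constants may be large. We analyze full participation, equal local step counts and sampling with replacement, without momentum.

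**Meaning of optimality.** Optimality refers to the leading coefficient among time-independent neutral corrections. We make no claim against time-varying corrections or direct minimization of a reweighted loss. The corrections in Sec. 4 have not been evaluated experimentally.
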